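\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\title{Flatness Determines the Computational Cost of Learning Halfspaces with Margin-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
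We study halfspace learning when the probability of a wrong label is a nonincreasing function $g$ of the distance to the boundary. For noise bounded away from $1/2$, about $d/\eps$ samples suffice statistically, yet for constant $g$ efficient statistical-query (SQ) algorithms pay $1/\eps^2$. Mazumdar, Mukherjee and Vardhan showed that, for strongly biased Gaussian halfspaces, this gap closes when $g$ decays regularly. We characterize the gap for every profile $g$, over all covariate distributions with margins in a given range. It is governed by an explicit measure of flatness, which appears both in the guarantee of a new polynomial-time learner and in an SQ lower bound. For a fixed positive profile the outcome is a dichotomy: $\poly(d)/\eps$ samples suffice, up to logarithms, if $g$ has a H\"older continuous inverse, and otherwise efficient SQ algorithms need $\eps^{-2+o(1)}$. For convex profiles the two bounds match in both $d$ and $\eps$, up to logarithms. We prove a parallel characterization for binary regression with any monotone Lipschitz link. As applications, we determine the cost of spammers in a pool of annotators, and we learn under an unknown regularly varying profile with no symmetry assumption on the covariates.
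\end{abstract}

\section{Introduction}

Label noise can make a problem computationally harder while leaving its statistical difficulty unchanged. The simplest example is a halfspace whose labels are flipped at a constant rate, which is called random classification noise (RCN)~\cite{AL88}. Empirical risk minimization reaches excess risk $\eps$ from $\widetilde O(d/\eps)$ samples~\cite{MN06}. Efficient SQ algorithms need a number quadratic in $1/\eps$, even when the data have a margin~\cite{DDKWZa} or are Gaussian~\cite{DDKWZb}.

Mazumdar, Mukherjee and Vardhan~\cite{MMV26} proposed that this gap is caused by the flatness of the noise. In their model, which goes back to Bylander~\cite{Byl98}, a point with signed margin $m(x)$ is mislabeled with probability $g(|m(x)|)$, for a nonincreasing profile $g$. They assume that the covariates are standard Gaussian, that the minority class has mass $\Theta(\eps)$, and that $g$ decays at a minimal relative rate, a condition they call regular variation. The mean of the observed minority class then gives a good enough direction from $\widetilde O(d/\eps)$ samples.

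As an explanation of the gap, this is incomplete in two ways. First, the estimator relies on rotational symmetry, so the gain might be a feature of Gaussians. Second, regular variation is only a sufficient condition, and RCN is only one hard profile. Between them lie profiles with a small noise floor, a short plateau, or a single point of zero slope. This leads to our question.

\emph{Which noise profiles create an information--computation gap, and how large is the gap that a given profile creates?}

We answer it for all monotone profiles and arbitrary covariates, with hardness understood in the SQ model. The answer depends on the flattest stretch of the profile. Suppose that most points have margins in an interval on which $g$ is nearly constant. Their labels then add variance to every low-degree statistic and carry almost no signal, so they can hide a small group of points on the other side of the boundary. Our lower bound makes this precise for any such interval. Our algorithm shows that there is no other obstruction, although the likelihood is in general not log-concave.

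\subsection{Our Results}

Assume that margins lie between $1$ and $R$ in absolute value. Our bounds depend on $R$ only through the profile and a logarithmic factor. The \emph{flatness of degree $k$}, at $N\ge1$ samples per dimension, is
\begin{equation}\label{eq:kappa}
\kappa_k(N)=\max\Bigg\{1,\ \sup_{1\le u<u'\le R}\Big(1-\frac{u}{u'}\Big)^k\frac{g(u)}{g(u)-g(u')+\sqrt{g(u)/N}}\Bigg\}.
\end{equation}
It lies between $1$ and $\sqrt N$ and is nonincreasing in $k$. It is polylogarithmic in $R$ under regular variation, and of order $\sqrt N$ under RCN.

\begin{theorem}[Informal: flatness governs the gap]
Let $N=n/d$. For every known profile and every odd $k$, a polynomial-time learner has excess risk $\widetilde O(\kappa_k(N)\,d^k/n)$ under every marginal. Conversely, if $k\ge2$ and $N\le d^{k/20}$, every efficient SQ learner has excess risk $\widetilde\Omega(\kappa_k(N)\,d/n)$ under some marginal.
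\end{theorem}

The statistical rate is $\widetilde\Theta(d/n)$ for every profile. For convex profiles all degrees of flatness are comparable, so degree one is optimal, and the gap is the factor $\kappa_1(n/d)$. For a general fixed profile, only two exponents of $1/\eps$ are possible.

\begin{theorem}[Informal: dichotomy]
Fix a profile with values in $(0,1/2)$. If $g(u)-g(u')=\Omega((u'-u)^a)$ for some finite $a$, then $\widetilde O(d^{O(a)}/\eps)$ samples suffice in polynomial time, and for SQ learners the exponent of $d$ must grow linearly with the best such $a$. If there is no such $a$, efficient SQ learners need $\eps^{-2+o(1)}$ samples, even when allowed any polynomial factor in $d$.
\end{theorem}

For example, the smooth and strictly decreasing profile $g(u)=\frac14+\frac18e^{-1/(R-u)}$ has the same exponent as RCN. The same proofs characterize the cost of estimating the label probabilities in Hellinger distance, for every monotone Lipschitz link (Theorem~\ref{thm:link}).

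\paragraph{Applications.} Section~\ref{sec:app} addresses two questions left open in~\cite{MMV26}. For a single pool of careful annotators and spammers, we find the efficient sample complexity up to logarithms. For a profile that is unknown but varies regularly at all margins, we obtain the sample bound of~\cite{MMV26} without rotational symmetry.

\section{Technical Preliminaries}

\paragraph{Notation.} Labels take values in $\{0,1\}$, and $0/0=0$. The letter $C$ denotes a large constant that depends only on its subscripts and may change between lines. The notation $\widetilde O$ hides polylogarithmic factors, including those in $R$. Running times count arithmetic operations and evaluations of the profile. Throughout, $R\ge2$.

\paragraph{Halfspace model.} A \emph{profile} is a nonincreasing function $g:[1,R]\to[0,\eta]$ with $\eta<1/2$. An \emph{instance} of $g$ consists of any law of $X\in\R^d$ and any affine function $m(x)=\langle w^\star,x\rangle+t^\star$ with $1\le|m(X)|\le R$ almost surely. The label $Y$ is $f^\star(X)=\mathbf 1\{m(X)\ge0\}$, flipped with probability $g(|m(X)|)$. We do not bound $\|X\|$ or $\|w^\star\|$. Halfspaces with margin $1/R$ on the unit sphere are a special case.

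\paragraph{Excess risk.} The excess risk of a classifier $f$ is
\[
\exc(f)=\PP(f(X)\ne Y)-\PP(f^\star(X)\ne Y)=\E\big[(1-2g(|m(X)|))\mathbf 1\{f(X)\ne f^\star(X)\}\big].
\]
Without computational limits, the minimax excess risk is $\widetilde\Theta_\eta(d/n)$ for every profile. The upper bound is in~\cite{MN06}, and the lower bound is the usual one for $d$ shattered points, placed at margins $\pm1$.

\paragraph{Statistical queries.} Given a $[0,1]$-valued function of $(X,Y)$ with mean $p$, the oracle $\VSTAT(n)$ returns any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$~\cite{FGRVX}. The parameter $n$ stands for the sample size, and the number of queries stands for the running time.

\subsection{Noise Families}

\paragraph{Regular variation.} For $K\ge1$, call an absolutely continuous $g$ \emph{$K$-regular} if
\[
-g'(u)\ge\frac{g(u)}{K(1+u)}\quad\text{almost everywhere on its domain.}
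\]
The regularly varying profiles of~\cite{MMV26} are $K$-regular on $[1,R]$ with $K$ polylogarithmic in $R$. Integration gives $g(u')/g(u)\le(u/u')^{1/(2K)}\le1-(1-u/u')/(2K)$. Hence $\kappa_1(N)\le2K$ for all $N$.

\paragraph{General links.} A \emph{link} is a nondecreasing function $q:[-R,R]\to[0,1]$. Its instances satisfy $|m(X)|\le R$ and $\PP(Y=1\mid X)=q(m(X))$. A profile defines a link by $q(-u)=g(u)$ and $q(u)=1-g(u)$ for $u\ge1$, with linear interpolation on $[-1,1]$. We extend every link by $0$ to the left of $-R$ and by $1$ to the right of $R$. For an interval $I=[c-r,c+r]$, put
\begin{equation}\label{eq:interval}
b_I=\tfrac12\big(q(c-r)+q(c+r)\big),\qquad \Delta_I=q(c+r)-q(c-r),\qquad v_I=b_I(1-b_I).
\end{equation}
Since $b_I\pm\Delta_I/2\in[0,1]$, we always have $\Delta_I\le4v_I$.

\begin{definition}[Flatness of a link]\label{def:link}
The quantity $\bar\kappa_k(N)$ is the maximum of $1$ and
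\[
\sup\ \Big(\frac{r}{|z-c|}\Big)^k\,\frac{\min\{v_I,|q(z)-b_I|\}}{\Delta_I+\sqrt{v_I/N}},
\]
where the supremum is over $I=[c-r,c+r]\subseteq[-R,R]$ and $z\in[-R,R]$ with $|z-c|\ge r>0$.
\end{definition}

\paragraph{Hellinger distance.} For $a,b\in[0,1]$, let $H^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. Write $\delta=a-b$, $v=b(1-b)$ and $V=a(1-b)+b(1-a)$. Then
\begin{equation}\label{eq:V}
\max\{v,|\delta|\}\le V\le2v+|\delta|,\qquad \frac{\delta^2}{2V}\le H^2(a,b)\le\frac{2\delta^2}{V}.
\end{equation}
The second pair follows from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$ and $(a+b)(2-a-b)=2V-\delta^2$. The \emph{Hellinger risk} of a predictor $\widehat q$ is $\E_XH^2(q(m(X)),\widehat q(X))$.

\section{Overview of Techniques}

\paragraph{Centering the labels locally.} The estimator of~\cite{MMV26} reduces variance by centering all labels at the majority label. We center each label at its own predicted probability. The learner keeps a log-concave distribution $\pi$ over parameters. At a new point, $\pi$ gives a predicted margin $c$ and an uncertainty $r$. We read off the level $b$ and the increment $\Delta$ of the link on $[c-r,c+r]$, and update
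\begin{equation}\label{eq:update}
\pi(dW)\ \longleftarrow\ \frac1Z\exp\Big(\lambda\big[(Y-b)\,\xi(W)-\mu\,|Y-b|\,|\xi(W)|\big]\Big)\,\pi(dW).
\end{equation}
Here $\xi$ is the standardized deviation of the margin from $c$, and $Z$ normalizes. The step size $\lambda$ and the penalty $\mu$ are proportional to $\Delta/v$, except that $\lambda$ is kept above a floor. The exponent is concave for every link, so $\pi$ stays log-concave. If the prediction is badly wrong, the linear term moves mass toward the truth. If it is nearly right, the penalty shrinks $\pi$, and this pays for the variance of the linear term. On a flat stretch no penalty is safe, so the steps must be small. This is the only source of loss.

\paragraph{Higher degrees.} For odd $k$, the power $(m(x)-c)^k$ has the sign of $m(x)-c$. It is also an affine function $L_{x,c}(W)$ of the vector $W$ of monomials of degree at most $k$ in the parameters. With this choice of $\xi$, an error of $T$ times the uncertainty earns a reward proportional to $T^k$. Short flat intervals then become harmless, at the price of working in dimension $O(d^k)$.

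\begin{algorithm}[t]
\caption{\textsc{Locally Centered Exponential Weights}}\label{alg}
\begin{algorithmic}[1]
\Require A link $q$, an odd degree $k$, and $2n$ samples. Put $N=n/d$. The box $\cK$, typical points, the functions $L_{x,c}$ and the constant $\lambda_1$ are defined in Appendix~\ref{app:upper}.
\State Whiten using the first $n$ covariates, and let $\pi$ be uniform on $\cK$
\For{each remaining sample $(X_i,Y_i)$, $i=1,\dots,n$}
\State Estimate the mean $\widehat W_i$ of $\pi$, and let $c_i(x)$ be the least real root of $c\mapsto L_{x,c}(\widehat W_i)$
\State If $X_i$ is not typical, go to the next round
\State $c\gets c_i(X_i)$, \ $L\gets L_{X_i,c}$, and find $s$ with $s\le\E_\pi|L|\le2s$
\If{$s\ge N^{-2k}$}\Comment{wide round}
\State $r\gets(s/32)^{1/k}$, and compute $b,\Delta,v$ from~\eqref{eq:interval} for $I=[c-r,c+r]$
\State $\rho\gets\min\{1,(\Delta+\sqrt{v/N})/v\}$, with $\rho=1$ if $v=0$
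\State $\xi\gets L/s$, \ $\lambda\gets\lambda_1\rho$, \ $\mu\gets\Delta/(16v)$
\Else\Comment{narrow round}
\State $\xi\gets N^{2k}L$, \ $\lambda\gets\lambda_1/N$, \ $\mu\gets0$, \ $b\gets q(\bar c)$, where $\bar c$ is $c$ clipped to $[-R,R]$
\EndIf
\State Update $\pi$ by~\eqref{eq:update}
\EndFor
\State For a uniformly random $i$, return $\widehat f(x)=\mathbf 1\{c_i(x)\ge0\}$ and $\widehat q(x)=q(\bar c_i(x))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Learning at the flatness rate]\label{thm:upper}
Let $k$ be odd and $n\ge d$. On every instance of a profile $g$, Algorithm~\ref{alg} runs in time $\poly(n,d^k,\log R)$ and satisfies
\[
\E\exc(\widehat f)\le C_{k,\eta}\,\kappa_k(n/d)\,\frac{d^k\log(nR)}{n}.
\]
For $k=1$, the output is a halfspace.
\end{theorem}

\paragraph{Hiding a rare tail behind a flat stretch.} For the converse, we place almost all margins in an interval that nearly attains the supremum in~\eqref{eq:kappa}, and a small mass across the boundary. We adjust their law to match $k$ Gaussian moments and hide it along a random direction. The label correlates only weakly with polynomials of degree at most $k$, because the interval is flat and the tail is rare. Higher degrees are suppressed by the dimension.

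\begin{theorem}[SQ lower bound for every profile]\label{thm:lower}
Let $k\ge2$, $d\ge C_k$, $1\le N\le d^{k/20}$ and $1\le\Lambda\le d^{1/4}$. Suppose that $\kappa_k(N)\ge C_k$. Consider any algorithm that knows $g$ and makes at most $e^\Lambda/10$ queries to $\VSTAT(dN/(C_k\Lambda))$. There are an instance of $g$ and a valid oracle for which, with probability at least $1/2$, its output has
\[
\exc(\widehat f)\ge\frac{1-2\eta}{C_k}\cdot\frac{\kappa_k(N)}{N}.
\]
\end{theorem}

The output may be any classifier. When $\kappa_k(N)<C_k$, the right side is already the order of the statistical lower bound. The two theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\paragraph{Comparing the bounds.} Say that $g$ has \emph{order} $a\ge1$ if $\inf_{u<u'}(g(u)-g(u'))/(u'-u)^a>0$. Equivalently, $g$ has an inverse that is H\"older continuous with exponent $1/a$.

\begin{corollary}[Dichotomy]\label{cor:dich}
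Fix $R$ and a profile $g:[1,R]\to(0,1/2)$.
\begin{enumerate}
\item If $g$ has order $a$ and $k\ge a$ is odd, then $\widetilde O_{g,k}(d^k/\eps)$ samples and polynomial time suffice for expected excess risk $\eps$. For every $g$, $\widetilde O_g(d/\eps^2)$ samples and polynomial time suffice.
\item Suppose that $g$ does not have order $a$. Let $0<\zeta\le1$ and $1\le A<\zeta^2a/640$. No algorithm reaches excess risk $\eps$ with probability $2/3$, for all $d$ and $\eps$, using $\poly(d/\eps)$ queries to $\VSTAT(O(d^A/\eps^{2-\zeta}))$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $g$ has order $a\le k$, then $\kappa_k$ is bounded, since $(1-u/u')^k\le(u'-u)^a$. Also $\kappa_1(N)\le\sqrt N$ always. Theorem~\ref{thm:upper} now gives the first part.

For the second, choose intervals with relative lengths $\theta_j=1-u_j/u_j'$ and drops $D_j=g(u_j)-g(u_j')$ such that $D_j/\theta_j^a\to0$. Define $N$ by $N^{-1/2}=\max\{D_j,\theta_j^a/j\}$. Then $N\to\infty$, and for large $j$ we have $\theta_j\ge N^{-1/(2a)}$, so
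\[
\kappa_k(N)\ge\tfrac12g(R)N^{(1-k/a)/2}.
\]
Take $k=\lfloor\zeta a/4\rfloor\ge\zeta a/8$, $d=\lceil N^{20/k}\rceil$ and $\Lambda=d^{1/4}$. By Theorem~\ref{thm:lower}, polynomially many queries to $\VSTAT(N)$ cannot reach some $\eps=\Theta(N^{-(1+k/a)/2})$. But $d^A/\eps^{2-\zeta}=O(N^{20A/k+1-\zeta/4})=o(N)$.
\end{proof}

\begin{corollary}[Convex profiles]\label{cor:convex}
Write $\kappa_k(N;R)$ to display the range. If $g$ is convex on $[1,2R]$, then $\kappa_1(N;R)\le2^{k+1}\kappa_k(N;2R)$ for every $k$. Consequently, for $n\le\poly(d)$, the rate $\kappa_1(n/d)\,d/n$ of the degree-one learner matches the SQ lower bound, up to logarithmic factors and a doubling of $R$.
\end{corollary}

\begin{proof}
Take $u<u'$ whose degree-one ratio in~\eqref{eq:kappa} is at least $2$. Then $g(u')\ge g(u)/2$. By convexity, $g(u')-g(2u')\le(g(u)-g(u'))/(1-u/u')$. So the degree-$k$ ratio of $(u',2u')$ is at least $2^{-k-1}$ times the degree-one ratio of $(u,u')$. For the last claim, apply Theorem~\ref{thm:lower} with a large constant $k$ and $\Lambda=\log^2d$.
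\end{proof}

\paragraph{Estimating the label probabilities.} Inefficient estimators attain Hellinger risk $\widetilde O(d/n)$ for every monotone link~\cite{BC24}. Here too the gap is given by flatness.

\begin{theorem}[General links]\label{thm:link}
Let $q$ be a link that is $1$-Lipschitz on $[-R,R]$.
\begin{enumerate}
\item For odd $k$ and $n\ge d$, Algorithm~\ref{alg} has expected Hellinger risk at most $C_k\,\bar\kappa_k(n/d)\,d^k\log(nR)/n$ on every instance.
\item Under the hypotheses of Theorem~\ref{thm:lower}, with $\bar\kappa_k$ in place of $\kappa_k$, every such SQ algorithm has Hellinger risk at least $\bar\kappa_k(N)/(C_kN)$ with probability at least $1/2$, for some instance and valid oracle.
\end{enumerate}
\end{theorem}

\begin{remark}[Heavy-tailed links]
Suppose that $\ell=\log(q/(1-q))$ is differentiable and that, for all $z,z_0$,
\[
\min\{1,|\ell(z)-\ell(z_0)|\}\le K\ell'(z_0)|z-z_0|.
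\]
Then $\bar\kappa_1\le CK$. Indeed, only intervals with $\Delta_I\le v_I/2$ matter. For these the mean value theorem gives $z_0\in I$ with $\ell'(z_0)\le\Delta_I/(rv_I)$, while $\min\{v_I,|q(z)-b_I|\}\le\Delta_I+Cv_I\min\{1,|\ell(z)-\ell(z_0)|\}$. The Cauchy and Student links have $\ell'(z)\asymp1/(1+|z|)$, so they satisfy the condition with constant $K$. Their likelihoods are not log-concave, but they can be estimated in polynomial time at rate $d\log(nR)/n$ under every design.
\end{remark}

\section{Applications to Mixed Pools and Unknown Profiles}\label{sec:app}

\paragraph{The cost of spammers.} Suppose that a fraction $2\eta_0\le1/2$ of the labels are coin flips, and that the others come from careful annotators with profile $u^{-\alpha}/4$, for a constant $\alpha>0$. The learner is not told who gave which label. The pooled profile is $g(u)=\eta_0+(1-2\eta_0)u^{-\alpha}/4$.

\begin{corollary}[Mixed pools]
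For this profile, $\kappa_k(N)\asymp_{k,\alpha}1+\min\{\eta_0R^\alpha,\sqrt{\eta_0N}\}$. Hence, for small $\eps\ge1/\poly(d)$,
\[
\widetilde\Theta\Big(\frac d\eps\big(1+\eta_0\min\{R^\alpha,1/\eps\}\big)\Big)
\]
samples suffice in polynomial time and are needed by efficient SQ learners.
\end{corollary}

\begin{proof}
We have $g(u)-g(u')\asymp_\alpha u^{-\alpha}(1-u/u')$. So the ratio in~\eqref{eq:kappa} is at most $C_\alpha\min\{g(u)u^\alpha,\sqrt{g(u)N}\}$, and it has this order at $(u,u')=(R/2,R)$. The minimum is $O(1)$ if $\eta_0\le u^{-\alpha}$, and otherwise $g(u)\asymp\eta_0$. This gives the formula for $\kappa_k$. Now solve $\kappa_k(N)/N\asymp\eps$ and apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{@{}lc@{}}
\toprule
Profile & Samples for efficient learning\\
\midrule
Regularly varying & $d/\eps$\\
Mixed pool & $(d/\eps)(1+\eta_0\min\{R^\alpha,1/\eps\})$\\
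$\eta_0$-RCN & $d/\eps+\eta_0d/\eps^2$\\
Fixed and positive, of least order $a$ & $d^{\Theta(a)}/\eps$, among bounds linear in $1/\eps$\\
Fixed and positive, of no finite order & $\poly(d)\,\eps^{-2+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Worst case over marginals, without logarithmic factors. Lower bounds are for SQ algorithms. The statistical sample complexity is $d/\eps$ in every row.}
\end{table}

\paragraph{Unknown profiles.} Algorithm~\ref{alg} uses the profile, whereas the rare-tail mean does not. Under regular variation we can dispense with it, by treating the inverse link as further linear parameters. We can also drop the margin. The proof is in Appendix~\ref{app:unknown}.

\begin{theorem}[Unknown regular profile]\label{thm:unknown}
Let $g:[0,R]\to[0,1/2]$ be $K$-regular, and let $X$ have any law with $|m(X)|\le R$. For $\eps,\gamma\in(0,1]$, a learner that knows $K$ and $R$, but not $g$, uses
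\[
\poly(K)\cdot\widetilde O\Big(\frac d{\gamma\eps}+\frac1{(\gamma\eps)^2}\Big)
\]
samples and time $\poly(d,K,R,1/\gamma,1/\eps)$, and returns a halfspace with $\E\exc(\widehat f)\le\eps+\PP(|m(X)|<\gamma)$.
\end{theorem}

For a Gaussian halfspace of bias $\Theta(\eps)$, truncate the margins at a logarithmic $R$ and take $\gamma$ to be a small multiple of $1/t^\star$. This recovers the bound $\widetilde O(d/\eps+1/\eps^2)$ of~\cite{MMV26}, using only a tail bound and the mass of one band. We do require regularity on $[0,1]$ as well, which~\cite{MMV26} does not. For general marginals this cannot be dropped, since a plateau in $[0,1]$ supports a rescaled hard instance of Theorem~\ref{thm:lower}.

\section{Limitations and Open Questions}

Our lower bounds hold for SQ algorithms. They are evidence of hardness for general algorithms, but not a proof of it, and a reduction from a cryptographic assumption that works for every profile would be valuable. They are also worst-case over marginals, so a particular marginal may be easier. For profiles of finite order, we determine the exponent of $d$ only up to a constant factor.

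The upper bounds hold in expectation. They rely on log-concave sampling, so the algorithms are far slower than the rare-tail mean. The full characterization assumes a known profile, and Theorem~\ref{thm:unknown} removes this assumption only for regular profiles, in time polynomial in $R$. We do not know the optimal rate for a learner that must adapt to an arbitrary unknown profile.

\appendix

\section{Related Work}

\paragraph{Noisy halfspaces.} Halfspaces with RCN are learnable in polynomial time under any marginal~\cite{BFKV}. With margin $1/R$ on the unit sphere, $\widetilde O(R^2/\eps^2)$ samples suffice, and efficient SQ algorithms need the factor $1/\eps^2$~\cite{DDKWZa}. Margin-dependent noise under arbitrary marginals is treated in~\cite{CKMY,CKST}. For a known profile, \cite{CKST} uses $\widetilde O(R^2/\eps^4)$ samples. That bound is dimension-free and also tolerates noise below the profile, but it does not improve with the shape of the profile. The proposal that flatness causes the gap, and the notion of regular variation, are due to~\cite{MMV26}.

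\paragraph{Generalized linear models.} For general monotone Lipschitz links, GLM-tron attains squared error of order $n^{-1/2}$~\cite{KKKS}. The rate $1/n$ was known to be efficiently attainable when the likelihood is log-concave, as in logistic regression~\cite{FKLMS}. It was also known for links with slope bounded below, at a cost polynomial in the inverse of the smallest slope~\cite{FCGS}. We know of no earlier result that determines the efficient rate for each link under arbitrary covariates. The generative exponent~\cite{DPLB} classifies links for a different problem, namely the dependence on $d$ under Gaussian covariates, and it equals one for every nonconstant monotone link.

\paragraph{Tools.} The volume argument in Lemma~\ref{lem:score} is the standard one for continuous exponential weights~\cite{HAK,FKLMS}. Log-concave updates around a centroid appear in contextual search~\cite{PPS}. The exponent in~\eqref{eq:update} is a negated leaky ReLU loss, as used in~\cite{DGT,CKMY}, and the weight $|Y-b|$ is that of local case-control sampling~\cite{FH14}. What is new is to choose the center, scale and slopes from the link and the current uncertainty. The lower bound uses the hidden-direction construction and the polynomial moment correction of~\cite{DKS}, the labeled Hermite expansion of~\cite{DPLB}, and the average-correlation argument of~\cite{FGRVX}.

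\section{Learning Under a Known Profile}\label{app:upper}

We use two published facts. By Borell's lemma~\cite{Bor74}, a real log-concave random variable $\xi$ satisfies $\PP(|\xi|>t\,\E|\xi|)\le Ce^{-t/C}$ for all $t\ge0$. By~\cite{LV06}, if $F$ is concave on a box in $\R^D$ and $|F|\le B$, the density proportional to $e^F$ can be sampled within total variation $\zeta$ using $\poly(D,\log B,\log(1/\zeta))$ operations and evaluations of $F$.

\subsection{A bound on the total gain}

Let $\cK\subset\R^D$ be a box containing a point $W^\star$, and start with $\pi$ uniform on $\cK$. In each of $n$ rounds, after seeing $X_i$ but not $Y_i$, a learner picks an affine function $\xi$ and numbers $b,\mu\in[0,1]$ and $\lambda\in[0,\lambda_0]$. It then applies~\eqref{eq:update}. For $B\ge1$, call the choice \emph{$B$-admissible} if $\lambda=0$, or if
\[
|\E_\pi\xi|\le1/n,\qquad \E_\pi|\xi|\le2,\qquad \E_\pi|\xi|\ge1\text{ when }\mu>0,\qquad \lambda|\xi|\le B\text{ on }\cK.
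\]
In each round write $\xi^\star=\xi(W^\star)$, and define $\delta$ and $V$ as in~\eqref{eq:V}, with $a=\PP(Y_i=1\mid X_i)$. These are the conditional means of $Y_i-b$ and $|Y_i-b|$.

\begin{lemma}[Total gain]\label{lem:score}
There are universal constants $\lambda_0\in(0,1]$ and $C_0$ with the following property. If all choices are $B$-admissible, then the gains
\[
G_i=\lambda\big[\delta\xi^\star+V(\mu-\mu|\xi^\star|-C_0\lambda)\big]
\]
satisfy $\sum_i\E G_i\le D\log(4nB)+2$.
\end{lemma}

\begin{proof}
Let $F_i$ be the exponent in~\eqref{eq:update}, let $Z_i$ be the normalizer, and put $\nu_i=\lambda|Y_i-b|\le\lambda$. Each $F_i$ is concave, so $\pi$ is always log-concave. By Borell's lemma we can fix $\lambda_0$ and $C_0$ so that $2\E_\pi[\xi^2e^{2\lambda_0|\xi|}]\le C_0$ whenever $\E_\pi|\xi|\le2$. We have $\E_\pi F_i\le1/n-\nu_i\mu$ and $|F_i|\le2\nu_i|\xi|$. Since $e^x\le1+x+x^2e^{|x|}/2$,
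\[
\log Z_i\le Z_i-1\le1/n-\nu_i(\mu-C_0\lambda).
\]
The sum $F=\sum_iF_i$ is concave, with $|F|\le2nB$. Put $t=1/(4nB)$. Then $F\ge F(W^\star)-1$ on $(1-t)W^\star+t\cK$, which is a $t^D$ fraction of $\cK$. The product $\prod_iZ_i$ is the average of $e^F$ over $\cK$, so
\[
\sum_i\log Z_i\ge F(W^\star)-1-D\log(4nB).
\]
Together these give $\sum_i[F_i(W^\star)+\nu_i(\mu_i-C_0\lambda_i)]\le D\log(4nB)+2$. The expectation of the $i$th summand over $Y_i$ is $G_i$.
\end{proof}

We fix $\lambda_1=\min\{\lambda_0,1/(256C_0)\}$.

\subsection{Whitening, lifting and sampling}\label{app:setup}

\paragraph{Whitening.} Write $\tilde x=(x,1)$, and let $S=\sum\tilde x\tilde x^\top$ over the first $n$ covariates. Put $\varphi(x)=(S^+)^{1/2}\tilde x$, where $S^+$ is the pseudoinverse. Call $x$ \emph{typical} if $\tilde x$ is in the range of $S$ and $\|\varphi(x)\|\le1$. Let $\theta^\star=S^{1/2}(w^\star,t^\star)$. Then $\|\theta^\star\|\le\sqrt nR$, and $m(x)=\langle\theta^\star,\varphi(x)\rangle$ for typical $x$.

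Among $n+1$ points, one is atypical for the other $n$ exactly when its leverage score exceeds $1/2$. The scores sum to at most $d+1$. By exchangeability, a new point is atypical with probability at most $4d/n$. Such rounds have $\lambda=0$, and they add $O(d/n)$ to the expected risk.

\paragraph{Lifting.} Index the coordinates of $W\in\R^D$ by the monomials of degrees $1,\dots,k$ in $\theta\in\R^{d+1}$, so that $D\le C_kd^k$. Let $W^\star$ list the monomials of $\theta^\star$, and let $\cK=[-(\sqrt nR)^k,(\sqrt nR)^k]^D$. To define $L_{x,c}(W)$, expand $(\langle\theta,\varphi(x)\rangle-c)^k$ and replace each monomial by the corresponding coordinate of $W$. Then $L_{x,c}$ is affine, and $L_{x,c}(W^\star)=(m(x)-c)^k$ for typical $x$.

As a polynomial in $c$, it has odd degree and leading term $-c^k$, so it has a real root. For typical $x$ and $W\in\cK$, its coefficients, and hence its roots, are at most $(nR)^{C_k}$ in absolute value.

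\paragraph{Sampling.} Let $\Sigma$ be the covariance of $\pi$, and let $\widehat W$ be the average of $\poly(n,D)$ draws from $\pi$. By Markov's inequality, $\|\Sigma^{-1/2}(\widehat W-\E_\pi W)\|\le1/(Cn)$ with probability at least $1-n^{-2}$. By Borell's lemma, the standard deviation of an affine function $L$ is $O(\E_\pi|L|)$. So on this event, every affine $L$ with $L(\widehat W)=0$ has $|\E_\pi L|\le\E_\pi|L|/(2n)$. By Chebyshev's inequality, a second batch gives $s$ with $s\le\E_\pi|L|\le2s$, with the same probability.

We analyze the ideal learner that samples exactly and replaces failed estimates by exact values. It can be coupled with the real learner except with probability $O(1/n)$. Its choices in wide and narrow rounds are $B$-admissible with $B=(nR)^{C_k}$. The running time follows from the sampling fact above. Finally, $c_i$ is independent of $X_i$, so the expected risk of the output equals the average expected loss of $c_i$ at $X_i$.

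\subsection{The gain in one round}

Fix a round with typical $X_i$, and write $m=m(X_i)$. In a wide round let $T=\max\{1,|m-c|/r\}$. Define the \emph{progress}
\[
P=\begin{cases}\rho\,(|\delta|T^k+\Delta)&\text{in a wide round},\\ |\delta|\,\mathbf 1\{|m-c|\ge1/N\}&\text{in a narrow round},\end{cases}
\]
and set $P=0$ in a skipped round.

\begin{lemma}[Average progress]\label{lem:progress}
For every link, $P\le256G/\lambda_1+6/N$ in every round. Hence
\[
\frac1n\sum_i\E P_i\le C_k\frac{d^k\log(nR)}n.
\]
\end{lemma}

\begin{proof}
In a wide round, $\xi^\star=((m-c)/r)^k/32$, and $\mu V\ge\Delta/16$ by~\eqref{eq:V}. We claim that
\begin{equation}\label{eq:claim}
\delta\xi^\star+\mu V(1-|\xi^\star|)\ge(|\delta|T^k+\Delta)/64.
\end{equation}
Suppose that $|m-c|\ge r$. Monotonicity of $q$ gives $\delta\xi^\star\ge0$ and $|\delta|\ge\Delta/2$. Since $\mu\le1/4$,
\[
\mu V\le\mu(2v+|\delta|)\le\Delta/8+|\delta|/4\le|\delta|/2.
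\]
So the left side of~\eqref{eq:claim} is at least $|\delta|T^k/64+\Delta/16$. Suppose instead that $|m-c|<r$. Then $T=1$, $|\delta|\le\Delta/2$ and $|\xi^\star|\le1/32$. The left side is at least $23\Delta/512$ and the right side is at most $12\Delta/512$. This proves~\eqref{eq:claim}.

Next, $C_0\lambda V\le\rho(2v+|\delta|)/256\le(\Delta+\sqrt{v/N}+|\delta|)/128$. Therefore
\[
G\ge\frac{\lambda_1\rho}{128}\big(|\delta|T^k+\Delta-\sqrt{v/N}\big).
\]
If $\sqrt{v/N}>\Delta/2$, then $\rho\le3/\sqrt{vN}$. So in all cases $\rho\sqrt{v/N}\le\rho\Delta/2+3/N$, and $G\ge\lambda_1(P-6/N)/256$.

In a narrow round, $\delta=q(m)-q(\bar c)$ and $\xi^\star=(N^2(m-c))^k$, so again $\delta\xi^\star\ge0$. If $|m-c|\ge1/N$, then $|\xi^\star|\ge N$. Thus $G\ge\lambda_1(P-1/(256N^2))$, which is enough. The last assertion follows from Lemma~\ref{lem:score}, since $1/N=d/n$.
\end{proof}

\subsection{From progress to risk}

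If $\rho<1$ in a wide round, then $\Delta<v$. This forces $I\subseteq[-R,R]$, since otherwise $q$ equals $0$ or $1$ at an endpoint of $I$, which gives $v\le\Delta/2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\beta=1/2-\eta$ and $\kappa=\kappa_k(N)$. By Lemma~\ref{lem:progress}, it suffices to show that $P\ge\beta^2/(C_k\kappa)$ whenever a typical $X_i$ has $cm\le0$. By symmetry, assume that $c\le0$ and $m\ge1$. In a narrow round, $P=|\delta|\ge\beta$.

In a wide round, $|\delta|+\Delta/2\ge q(m)-q(c)\ge\beta$. If $\Delta\ge\beta$, then $\rho\ge\beta$ and $P\ge\beta^2$. Otherwise $|\delta|\ge\beta/2$, and it remains to show that $\rho T^k\ge\beta/(C_k\kappa)$. We may assume that $\rho<1$. Put $u=|c|+r/2$ and $u'=|c|+r\le R$, and note that $T\ge(|c|+1)/r$.

If $u<1$, then $q$ has slope at least $\beta$ on $[c-r/2,c]$. So $\rho\ge4\Delta\ge2\beta r\ge2\beta/T$.

If $u\ge1$, then $-u$ and $-u'$ lie in $I$. So $g(u)-g(u')\le\Delta$ and $g(u)\ge b-\Delta/2\ge v/2$. By~\eqref{eq:kappa},
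\[
\rho=\frac\Delta v+\frac1{\sqrt{vN}}\ge\frac{g(u)-g(u')+\sqrt{g(u)/N}}{2g(u)}\ge\frac1{2\kappa}\Big(\frac{r/2}{|c|+r}\Big)^k\ge\frac1{2\kappa(4T)^k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}, part 1]
Put $\bar\kappa=\bar\kappa_k(N)$. In a narrow round, the Lipschitz condition gives $H^2(q(m),q(\bar c))\le2|\delta|\le2P+2/N$.

In a wide round, $\min\{1,|\delta|/v\}\le\bar\kappa\rho T^k$. This is clear if $\rho=1$. If $\rho<1$, it follows from $|\delta|\le\Delta$ when $m\in I$, and from Definition~\ref{def:link} when $m\notin I$. By~\eqref{eq:V},
\[
H^2(q(m),b)\le2\bar\kappa\rho|\delta|T^k\qquad\text{and}\qquad H^2(q(c),b)\le\rho\Delta.
\]
The value $q(\bar c)$ lies between $q(m)$ and $q(c)$. So the triangle inequality gives $H^2(q(m),q(\bar c))\le4\bar\kappa P$. Now apply Lemma~\ref{lem:progress}.
\end{proof}

\section{Statistical Query Lower Bounds}\label{app:lower}

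\subsection{Hidden directions}

Let $\psi_j$ be the orthonormal Hermite polynomials. Consider a pair $(U,Y)$ in which $Y$ takes finitely many values and $U$ has a bounded density supported in $[-\Gamma,\Gamma]$. For a unit vector $w$, let $\Pi_w$ be the law of $(Uw+G,Y)$, where $G$ is an independent standard Gaussian on $w^\perp$. Let $\Pi_0$ be the product of $\mathcal N(0,I_d)$ and the law of $Y$. For a subset $S$ of the sphere, let $\Pi_S$ be the average of $\Pi_w$ over uniform $w\in S$. Put $\alpha_j=\E\big[\E[\psi_j(U)\mid Y]^2\big]$.

\begin{lemma}[Averaging over directions]\label{lem:hidden}
Let $k\ge0$, $d\ge C_k$, $1\le\Gamma^4\le d^{1/8}$ and $1\le\Lambda\le d^{1/4}$. If $S$ has uniform measure at least $e^{-\Lambda}$, then
\[
\chi^2(\Pi_S\,\|\,\Pi_0)\le C_k\bigg[\frac\Lambda d\sum_{j=1}^k\alpha_j+\Big(\frac{\Gamma^4\Lambda}d\Big)^{(k+1)/2}\bigg].
\]
\end{lemma}

\begin{proof}
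Let $\varrho=\langle w,w'\rangle$ for independent uniform $w,w'\in S$. The density of $\Pi_w$ relative to $\Pi_0$ is bounded, with expansion $\sum_j\E[\psi_j(U)\mid Y=y]\,\psi_j(\langle w,x\rangle)$. Hence $\chi^2(\Pi_S\|\Pi_0)=\sum_{j\ge1}\alpha_j\E\varrho^j$.

For every unit vector $z$, the subgaussian bound on the sphere gives $\E e^{t\langle w,z\rangle}\le e^{\Lambda+t^2/(2d)}$. By Jensen's inequality, $\E\varrho=\|\E w\|^2\le2\Lambda/d$. By Chernoff's bound, $\E|\varrho|^j\le C_j(\Lambda/d)^{j/2}$. These two bounds handle the terms $j\le k$.

For the other terms, use $\alpha_j\le\E\psi_j(U)^2$ and Mehler's formula
\[
\sum_j\psi_j(u)^2t^j=(1-t^2)^{-1/2}e^{tu^2/(1+t)}\qquad(0\le t<1).
\]
They give $\sum_j\alpha_jt^j\le(1-t^2)^{-1/2}e^{t\Gamma^2}$. Put $t_0=1/(2\Gamma^2)$. When $|\varrho|\le t_0$, we get $\sum_{j>k}\alpha_j|\varrho|^j\le2(|\varrho|/t_0)^{k+1}$, whose expectation is at most $C_k(\Gamma^4\Lambda/d)^{(k+1)/2}$. The density of $\varrho$ at $t$ is at most $e^\Lambda\sqrt d\,(1-t^2)^{(d-3)/2}$. So the event $|\varrho|>t_0$ contributes at most
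\[
2\sqrt d\,\exp\big(\Lambda+\Gamma^2-(d-4)/(8\Gamma^4)\big)\le d^{-(k+1)/2}.\qedhere
\]
\end{proof}

\subsection{A rare tail behind a flat interval}

\begin{proposition}\label{prop:hard}
Let $k,d,N,\Lambda$ be as in Theorem~\ref{thm:lower}, and let $q$ be a link. Let $I=[c-r,c+r]$ and $I'\subseteq[c-Tr,c+Tr]$ be disjoint subintervals of $[-R,R]$ of positive length. Define $b,\Delta,v$ from $I$, and put $h=\Delta+\sqrt{v/N}$. Suppose that $|q-b|\le\delta$ on $I'$, and that
\[
0<C_kT^kh\le\min\{v,\delta\}.
\]
Consider an algorithm that makes at most $e^\Lambda/10$ queries to $\VSTAT(dN/(C_k\Lambda))$ and outputs a set $E\subseteq\R^d$. There are an instance of $q$ with $m(X)\in I\cup I'$, and a valid oracle, such that with probability at least $1/2$,
\[
\PP(m(X)\in I',\,X\notin E)+\PP(m(X)\in I,\,X\in E)\ge\frac{v}{2Nh\delta T^k}.
\]
\end{proposition}

\begin{proof}
In this proof, $C_k'$ denotes constants that do not depend on the constant $C_k$ of the statement.

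\emph{Matching moments.} Let $\Gamma_0\ge1$ depend only on $k$, and put $\Gamma=\Gamma_0T$ and $p=h/(\delta T^k)\le1/2$. Let $A_1$ be uniform on $\Gamma_0(I'-c)/r\subseteq[-\Gamma,\Gamma]$. Write $\phi$ for the standard normal density. There is a unique polynomial $Q$ of degree at most $k$ with
\[
\int_{-1}^1u^jQ(u)\,du=\int_{|u|>\Gamma_0}u^j\phi(u)\,du-p\int u^j\,dA_1(u)\qquad(0\le j\le k).
\]
By equivalence of norms, $\max_{[-1,1]}|Q|\le C_k'\big(\int_{|u|>\Gamma_0}|u|^k\phi+\Gamma_0^kh/\delta\big)$. Choosing first $\Gamma_0$ and then $C_k$ large makes this at most $\phi(1)$. So
\[
A_0=\frac{\phi\,\mathbf 1_{[-\Gamma_0,\Gamma_0]}+Q\,\mathbf 1_{[-1,1]}}{1-p}
\]
is a probability density, and $U\sim(1-p)A_0+pA_1$ has the first $k$ moments of $\mathcal N(0,1)$. Let $Y=1$ with probability $q(c+rU/\Gamma_0)$.

\emph{The instances.} Put $\omega=v/(Nh^2)\le1$. Under $P_w$, the example is drawn from $\Pi_w$ with probability $\omega$. Otherwise $X=0$, and $Y=1$ with probability $q(c)$. This is an instance of $q$ with $m(x)=c+r\langle w,x\rangle/\Gamma_0$. Define $P_0$ and $P_S$ in the same way from $\Pi_0$ and $\Pi_S$. Then $\chi^2(P_S\|P_0)=\omega\,\chi^2(\Pi_S\|\Pi_0)$.

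\emph{Low degrees.} We have $|\E Y-b|\le\Delta/2+p\delta\le2h\le v/2$, so $\operatorname{Var}Y\ge v/2$. For $1\le j\le k$ we have $\E\psi_j(U)=0$, and therefore
\[
\omega\alpha_j=\omega\,\frac{\big(\E[(Y-b)\psi_j(U)]\big)^2}{\operatorname{Var}Y}\le C_k'\,\omega\,\frac{(\Delta+p\delta T^k)^2}{v}\le\frac{C_k'}N.
\]

\emph{High degrees.} The hypothesis gives $T^k\le v/h\le\sqrt N$. Hence $\Gamma^4\le\Gamma_0^4d^{1/10}\le d^{1/8}$, and Lemma~\ref{lem:hidden} applies. Since $k\ge2$ and $N^{5/2}\le d^{k/8}$,
\[
\Big(\frac{\Gamma^4\Lambda}d\Big)^{(k+1)/2}\le C_k'\,\frac\Lambda d\,N^{3/2}d^{-3(k-1)/8}\le\frac{C_k'\Lambda}{dN}.
\]
Put $n=dN/(C_k\Lambda)$. We conclude that $\chi^2(P_S\|P_0)\le1/(2n)$ whenever $S$ has measure at least $e^{-\Lambda}$.

\emph{Answering the queries.} Fix a query, with means $e_w$ and $e_0$ under $P_w$ and $P_0$. Let $S$ be the set of $w$ with $e_w-e_0>\sqrt{e_0(1-e_0)/(2n)}$. By Cauchy--Schwarz and the bound just proved, $S$ has measure less than $e^{-\Lambda}$. The same holds for the opposite deviation. For all other $w$, the difference $x=|e_w-e_0|$ satisfies
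\[
x^2\le\frac{e_w(1-e_w)+x}{2n}\le\frac{\max\{e_w(1-e_w),x\}}n.
\]
So $e_0$ is a valid answer of $\VSTAT(n)$. Let the oracle return $e_0$ whenever this is valid, and $e_w$ otherwise. Fix the randomness of the algorithm, and let $E$ be its output when every answer is $e_0$. By a union bound, it outputs this same $E$ on $P_w$ for at least $4/5$ of all $w$.

\emph{The output.} For $i=0,1$, let $a_i(w)$ be the probability that $Uw+G\in E$ when $U\sim A_i$. Let $a$ be the Gaussian measure of $E$. Lemma~\ref{lem:hidden}, with $k=0$, $\Lambda=3$ and constant $Y$, bounds the corresponding divergences by $1/16$. By the same Cauchy--Schwarz argument, $a_1(w)\le a+1/4$ and $a_0(w)\ge a-1/4$ outside a set of measure $2e^{-3}<1/10$. For the remaining $w$, the sum in the statement is at least
\[
\omega p\,(1-a_1(w))+\omega(1-p)\,a_0(w)\ge\frac{\omega p}2=\frac v{2Nh\delta T^k}.
\]
So for each value of the randomness, the conclusion holds for at least $7/10$ of all $w$. Fubini's theorem gives a single suitable $w$.
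\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $u<u'$ whose ratio in~\eqref{eq:kappa} is at least $\kappa_k(N)/2$. Take $I=[-u',-u]$, $I'=[u,u']$, $T=4u'/(u'-u)$ and $\delta=1$. Then $\Delta=g(u)-g(u')$ and $g(u)/4\le v\le g(u)$, so
\[
\frac v{hT^k}\ge\frac{\kappa_k(N)}{8\cdot4^k}.
\]
Since $\kappa_k(N)$ is large, Proposition~\ref{prop:hard} applies. With $E=\{\widehat f=1\}$, it bounds $\PP(\widehat f\ne f^\star)$ from below. The excess risk is at least $1-2\eta$ times this probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}, part 2]
Choose $I$ and $z$ in Definition~\ref{def:link} with ratio $\kappa\ge\bar\kappa_k(N)/2\ge20$. Put $T=|z-c|/r$ and $\delta=|q(z)-b|$, so that $\kappa T^kh=\min\{v,\delta\}$. In particular $\Delta<\delta$. By continuity, there is an interval $I'$ between $I$ and $z$, disjoint from $I$, on which $\delta/2\le|q-b|\le\delta$.

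Let $\sigma^2=\delta\min\{v,\delta\}/v$. By~\eqref{eq:V}, we have $H(q,b)\ge\sigma/5$ on $I'$, and $H(q,b)\le\Delta/\sqrt v\le\sigma/20$ on $I$. Apply Proposition~\ref{prop:hard} to $E=\{x:H(\widehat q(x),b)>\sigma/10\}$. Each of its two events costs at least $\sigma^2/400$. So the risk is at least
\[
\frac{\sigma^2}{400}\cdot\frac v{2Nh\delta T^k}=\frac\kappa{800N}.\qedhere
\]
\end{proof}

\section{Learning Under an Unknown Regular Profile}\label{app:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
We use $n\ge d$ rounds of the update~\eqref{eq:update}, with whitening and sampling as in Appendix~\ref{app:setup}.

\emph{The inverse link.} Let $\ell(u)=\log((1-g(u))/g(u))$. Replace it on $[0,R]$ by its minimum with $\log(n^2(1+u))$. This changes each flip probability by at most $n^{-2}$, and hence changes the expected risk by $O(1/n)$. Extend it by $\ell(u)=\ell(R)+\log\frac{1+u}{1+R}$ for $u>R$. By regularity,
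\[
\ell(u')-\ell(u)\ge\frac1K\log\frac{1+u'}{1+u}\qquad(0\le u<u').
\]
Let $z:\R\to\R$ be the odd function that vanishes on $[0,\ell(0)]$ and inverts $\ell$ beyond. It is continuous and nondecreasing. If $l^\star$ is the log-odds of $Y=1$ at $x$, then $m(x)=z(l^\star)$. The function $\operatorname{sign}(l)\log(1+|z(l)|)$ is $K$-Lipschitz. So $|z(l^\star)-z(l')|\le(1+|z(l')|)(e^{K|l^\star-l'|}-1)$ for every $l'$, which implies
\begin{equation}\label{eq:strong}
\tanh\frac{|l^\star-l'|}2\ge\frac1{4K}\min\Big\{1,\frac{|z(l^\star)-z(l')|}{1+|z(l')|}\Big\}.
\end{equation}
Put $M=2nR$, $l_{\max}=\log(n^2(1+M))$ and $M'=(1+R)e^{l_{\max}}$. Then $M\le z(l_{\max})\le M'$.

\emph{Guessing the scale.} Split $[0,l_{\max}]$ into $J'=\lceil Kl_{\max}\rceil$ equal pieces, and put $A=J'+2$. On a piece with left endpoint $l$, let $\Theta$ be the least power of $A$ that is at least $e^2(1+z(l))$. Extend $\Theta$ to an even function. Then
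\begin{equation}\label{eq:guess}
1+|z(l')|\le\Theta(l)\le e^4A\,(1+|z(l')|)\qquad\text{whenever }|l-l'|\le1/K.
\end{equation}
On $[0,l_{\max}]$, the step function $\Theta$ is nondecreasing, with values among $A,\dots,A^{j_0}$, where $j_0=\lceil\log_A(e^2(1+M'))\rceil$. There are at most $(J'+1)^{j_0}\le Ae^2(1+M')=\poly(n,K,R)$ such functions. The learner runs the procedure below for each of them, on the same sample. We analyze the run with the correct $\Theta$.

\emph{Parameters.} Take a grid $0=l_0<\dots<l_J=l_{\max}$ with steps
\[
l_{j+1}-l_j=\min\{1/(8K),\ e^{l_j/2}n^{-1/3}\},
\]
shortening the last one if needed, and reflect it about $0$. Then $J=O(n^{1/3}+Kl_{\max})$. The parameter is $W=(\theta,\vartheta_1,\dots,\vartheta_J)$, in the box
\[
\cK=[-\sqrt nR,\sqrt nR]^{d+1}\times[0,M']^{J-1}\times[M,M'].
\]
Let $\vartheta(\cdot)$ be the odd piecewise linear function with $\vartheta(l_j)=\vartheta_j$. The point $W^\star=(\theta^\star,z(l_1),\dots,z(l_J))$ lies in $\cK$.

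\emph{One round.} Given $\widehat W=(\widehat\theta,\widehat\vartheta)$, the current halfspace is $\mathbf 1\{\langle\widehat\theta,\varphi(x)\rangle\ge0\}$. For typical $X_i$, the number $c=\langle\widehat\theta,\varphi(X_i)\rangle$ lies in $[-M,M]$. So there is a level $l$, of the same sign as $c$, with $\widehat\vartheta(l)=c$. The affine function $L(W)=\langle\theta,\varphi(X_i)\rangle-\vartheta(l)$ vanishes at $\widehat W$. With $s\le\E_\pi|L|\le2s$ and $\Theta=\Theta(l)$, choose
\[
\xi=\frac Ls,\qquad b=\frac1{1+e^{-l}},\qquad\rho=\frac1{4K}\min\Big\{1,\frac s\Theta\Big\},\qquad\lambda=\lambda_1\rho,\qquad\mu=\frac\rho4.
\]
This choice is $(M+M')$-admissible.

\emph{The gain.} Let $h$ be the width of the grid cell containing $l$. Since $v=b(1-b)\le e^{-|l|}$, we have $h^2v\le n^{-2/3}$. By continuity of $z$, the value $L^\star=L(W^\star)$ equals $z(l^\star)-z(l')$ for some $l'$ in that cell, with $l'=0$ if $l=0$. Put
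\[
\tau=\frac\delta V=\tanh\frac{l^\star-l}2,\qquad\tau'=\tanh\frac{l^\star-l'}2.
\]
Then $|\tau-\tau'|\le h/2$ and $\tau'\xi^\star\ge0$. By~\eqref{eq:strong} and~\eqref{eq:guess},
\begin{equation}\label{eq:tau}
|\tau'|\ge\frac1{4K}\min\{1,|L^\star|/\Theta\}.
\end{equation}
In particular, $|\xi^\star|\ge1/2$ implies $|\tau'|\ge2\mu$. So $\mu|\xi^\star|\le|\tau'\xi^\star|/2+\mu/2$ in all cases, and
\[
G\ge\lambda V\Big[\tfrac12(|\tau'|-h)|\xi^\star|+\frac\rho{16}\Big]\ge\lambda V\Big[\frac{|\tau'\xi^\star|+\rho}{16}-\frac h2|\xi^\star|\,\mathbf 1\{|\tau'|<2h\}\Big].
\]
Suppose that $|\tau'|<2h$. Since $h\le1/(8K)$, inequality~\eqref{eq:tau} gives $\rho|\xi^\star|\le|L^\star|/(4K\Theta)\le2h$. Also $|\tau|\le1/2$, so $V\le4v$ by~\eqref{eq:V}. The subtracted term therefore contributes at most $4\lambda_1h^2v$. In every round with typical $X_i$, we obtain
\begin{equation}\label{eq:gainU}
G\ge\lambda_1\Big[\frac{V\rho\,(|\tau'\xi^\star|+\rho)}{16}-4n^{-2/3}\Big].
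\end{equation}

\emph{Mistakes.} Suppose that the current halfspace disagrees with $f^\star$ at $X_i$, and that $m=m(X_i)\ne0$. Then $ll^\star\le0$ and $l'l^\star\le0$. It follows that $V\ge1/2$, that $|\tau'|\ge\tanh(|l^\star|/2)=1-2g(|m|)$, and that
\[
|L^\star|=|m|+|z(l')|\ge\min\{1,|m|\}\,\frac{\Theta}{e^4A}.
\]
If $s\ge\Theta$, then $\rho^2=1/(16K^2)$. Otherwise $\rho|\xi^\star|=|L^\star|/(4K\Theta)$. In either case, the first term in the bracket of~\eqref{eq:gainU} is at least $(1-2g(|m|))\min\{1,|m|\}/(CKA)$.

Let $f$ be the halfspace of a uniformly random round. Lemma~\ref{lem:score}, with $D=d+1+J$, gives
\[
\E\Big[(1-2g(|m(X)|))\min\{1,|m(X)|\}\,\mathbf 1\{f(X)\ne f^\star(X)\}\Big]\le CK^3\log^3(nR)\Big(\frac dn+n^{-2/3}\Big).
\]
Choose $n$ so that the right side is at most $\gamma\eps/2$. Then $\E\exc(f)\le\eps/2+\PP(|m(X)|<\gamma)$. Finally, the learner compares the halfspaces from all guesses on $\widetilde O(1/\eps^2)$ fresh samples and returns the one with the fewest errors. By Hoeffding's inequality and a union bound, this adds at most $\eps/2$ to the expected excess risk.
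\end{proof}

\end{document}
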